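# How Good Can a Winning Rule Be? The Optimal Price of Anarchy of Egoistic Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the egoistic election game, each of $m$ groups nominates a candidate, and a winning-probability function of the nominees' social utilities selects the winner. Lin, Lu, Chen and Hung bounded the price of anarchy by $m$ for cross-monotone, order-preserving functions, and asked whether this is tight for every such function. For nonnegative utilities, we determine the least price of anarchy in this class up to an additive constant. It is $m/\kappa+O(1)\approx0.383\,m$, where $\kappa=\min_{t>0}(t+t^2+1/t)$. The lower bound needs only two candidates per group. It is matched by a lottery over a shortlist with a bonus for the leader, even for correlated equilibria. If the function must be anonymous, or if coarse correlated equilibria are allowed, the optimum rises to $m/2+O(1)$. That value is attained by electing the best nominee with probability $1/3$ and a uniformly random nominee otherwise.

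*Keywords:* Election game, Price of anarchy, Egoism, Lower bound, Correlated equilibrium.

## 1. Introduction

### 1.1. Background and Motivation

A group that nominates a candidate has to weigh what the candidate offers its own members against the candidate's chance of winning. Lin, Lu and Chen [1] modeled this choice for two parties, and Lin, Lu, Chen and Hung [2] extended the model to $m$ groups. A *winning-probability (WP) function* turns the social utilities of the nominees into a lottery, and each group maximizes its expected utility. The game is *egoistic* if every group ranks all of its own candidates above all others.

The efficiency theorem of [2] states that the price of anarchy (PoA) of pure-strategy Nash equilibria (PSNE) is at most $m$ when the WP function is cross-monotone and order-preserving. We call such functions *admissible*. The bound is shown there to be tight for the hardmax function, and Sect. 7 of [2] asks whether it is tight for all admissible functions. Since an organization can choose its own election procedure, we study the quantitative form of this question: how far can the bound be lowered by choosing the function well?

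### 1.2. Our Contributions

Throughout, utilities are nonnegative and a WP function depends only on the vector of the nominees' social utilities. Cross-monotonicity means that improving one nominee never helps another. This is the form used in the proofs of [2]; see the remark after Definition 2. We consider three questions.

1. How small can the PoA of an admissible function be?
2. Does an optimal function keep its guarantee when groups randomize? This matters because a PSNE need not exist.
3. What changes if groups must be treated symmetrically, or if the guarantee must cover coarse correlated equilibria?

Let $\tau=0.6572\ldots$ be the positive root of $2\tau^3+\tau^2=1$, and let
$$\kappa=\tau+\tau^2+1/\tau=\min_{t>0}\,(t+t^2+1/t)=2.6107\ldots.$$

**We obtain the following answers.**

1. For $m\ge34$, every admissible function has PoA greater than $m/\kappa-4$, even with two candidates per group (Theorem 1). An explicit admissible function has PoA at most $m/\kappa+7$ (Theorem 2). For large $m$, it elects the best nominee with probability about $0.187$, and otherwise draws uniformly from about the best $72\%$ of the nominees.
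2. The same function has PoA at most $m/\kappa+12$ for correlated equilibria, and hence for mixed Nash equilibria (Theorem 2).
3. Every anonymous function has PoA at least $\lfloor m/2\rfloor$. For coarse correlated equilibria, the same lower bound holds for every admissible function (Theorem 3). One anonymous admissible function has PoA below $m/2+1$, and at most $m/2+6$ for coarse correlated equilibria (Theorem 4).

In particular, Theorem 4 answers the question of [2] negatively for every $m\ge2$. Table 1 collects the bounds.

| WP functions | Equilibria | Lower bound | Upper bound |
|---|---|---|---|
| admissible | pure | $m/\kappa-4$ | $m/\kappa+7$ |
| admissible | mixed or correlated | $m/\kappa-4$ | $m/\kappa+12$ |
| admissible | coarse correlated | $\lfloor m/2\rfloor$ | $m/2+6$ |
| anonymous | pure | $\lfloor m/2\rfloor$ | $m/2+1$ |

*Table 1: The best achievable PoA. The first two lower bounds assume $m\ge34$.*

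### 1.3. Related Work

**On the election game.** For two parties, Lin et al. [1] proved that the PoA is exactly $2$ for a linear WP function, at least $2$ for softmax, and at most $2$ for the natural function. For $m$ groups, the bound $m$ of [2] is the best guarantee we are aware of for any WP function. The lower bounds in both papers concern particular functions, whereas ours concern whole classes. We reuse their observation that egoism bounds a candidate's social utility by the sum of what the groups receive from their own candidates.

**On strategic nomination.** Harrenstein et al. [3], Faliszewski et al. [4] and Cechlárová et al. [5] study the existence and complexity of equilibrium nominations. In their models parties care about winning, and voters' preferences are given explicitly. Our concern is the welfare of equilibria.

**On optimizing the price of anarchy.** Choosing the rules of a game to minimize its PoA is the subject of coordination mechanisms [6] and of utility design [7, 8]. We take the same viewpoint. Lemma 3 tests an equilibrium against fixed deviations to an optimal profile, as in Roughgarden's smoothness arguments [9]. Lemma 4 examines the bottom of an equilibrium's support, a device familiar from all-pay auctions [10].

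### 1.4. Discussion of Our Work and the Organization

A group with any chance of winning may withhold a candidate who is excellent for society but nearly worthless to the group. This puts two opposite demands on a WP function. Consider a profile in which a set of nominees is far better than the rest. If these nominees receive much probability, the profile is a strong optimum against which other equilibria look poor. If they receive little, the profile is itself a poor equilibrium. Our lower bound uses profiles of this shape in both roles, along a sequence of growing scales.

A group with no chance of winning, in contrast, never withholds a candidate who could win. This is why a shortlist helps, and why the optimal constant is below $1/2$.

**Organization of this paper.** Sect. 2 fixes the model. Sect. 3 proves the lower bound for admissible functions, and Sect. 4 matches it. Sect. 5 treats anonymity and coarse correlated equilibria. Sect. 6 lists open questions.

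## 2. Preliminaries

There are $m\ge2$ groups, indexed by $[m]=\{1,\dots,m\}$. Group $i$ has candidates $x_{i,1},\dots,x_{i,n_i}$, where $n_i\ge2$. A candidate $x$ gives utility $u_j(x)\ge0$ to group $j$. Its *social utility* $u(x)=\sum_ju_j(x)$ is at most a fixed $\beta\ge1$.

**Definition 1 (Egoism [1, 2]).** The game is *egoistic* if $u_i(x_{i,s})>u_i(x_{j,t})$ for all $i\ne j$ and all $s,t$.

All games below are egoistic, so social utilities are positive. A *WP function* $p$ maps each $v\in(0,\beta]^m$ to a probability vector $(p_1(v),\dots,p_m(v))$. We write $p_Y=\sum_{i\in Y}p_i$. We assume neither continuity nor invariance under scaling.

A profile $\mathbf s$ has the *vector* $v=(u(x_{i,s_i}))_{i\in[m]}$. Its payoffs and social welfare are
$$r_i(\mathbf s)=\sum_jp_j(v)\,u_i(x_{j,s_j}),\qquad SW(\mathbf s)=\sum_ir_i(\mathbf s)=\sum_jp_j(v)\,v_j .$$
We also write $SW(v)$ for the last expression, and $v_{(1)}\ge\dots\ge v_{(m)}$ for the sorted coordinates of $v$.

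**Definition 2.** A WP function is

- *cross-monotone* if raising $v_i$ alone never increases $p_j$ for any $j\ne i$;
- *order-preserving* if $v_i>v_j$ implies $p_i(v)\ge p_j(v)$;
- *admissible* if it has both properties;
- *anonymous* if permuting the coordinates of $v$ permutes $p(v)$ in the same way.

**Remark.** Definition 2 of [2] states the cross-monotonicity condition for changes that strictly increase $p_i$. The proof of Theorem 2 in [2] applies it also when $p_i$ is unchanged. We adopt this latter form, and our lower bounds for admissible functions use it.

Raising coordinates one at a time gives the following fact.

**Fact 1.** *If $p$ is cross-monotone, then raising coordinates in a set $Y$ does not increase $p_j$ for any $j\notin Y$. Hence it does not decrease $p_Y$.*

**Definition 3.** A distribution $\mu$ on profiles is a *correlated equilibrium* (CE) if
$$\sum_{\mathbf s:\,s_i=a}\mu(\mathbf s)\big(r_i(b,\mathbf s_{-i})-r_i(\mathbf s)\big)\le0$$
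for every group $i$ and all $a,b\in[n_i]$. It is a *coarse correlated equilibrium* (CCE) if $\mathbb E_\mu\, r_i(b,\mathbf s_{-i})\le\mathbb E_\mu\, r_i(\mathbf s)$ for all $i$ and $b$.

A PSNE is a CE supported on one profile. Every mixed Nash equilibrium is a CE, and every CE is a CCE.

As in [2], the benchmark is a profile $\mathbf s^*$ of maximum social welfare under the same WP function. Let $\mathrm{PoA}(p)$ be the supremum of $SW(\mathbf s^*)/SW(\mathbf s)$ over all egoistic games with WP function $p$ and all their PSNE $\mathbf s$. Define $\mathrm{PoA}^{\rm ce}(p)$ and $\mathrm{PoA}^{\rm cce}(p)$ in the same way, using the expected welfare of a CE or a CCE. Then
$$1\le\mathrm{PoA}(p)\le\mathrm{PoA}^{\rm ce}(p)\le\mathrm{PoA}^{\rm cce}(p).$$

## 3. A Lower Bound for All Admissible Functions

### 3.1. The Hard Instances

**Lemma 1.** *Let $p$ be any WP function, let $Y\subsetneq[m]$, and let $v,v'\in(0,\beta]^m$ agree outside $Y$. Put $R=\sum_{j\notin Y}v_j$. If $p_i(v)>0$ and $v'_i\le R$ for all $i\in Y$, then*
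$$SW(v')\le\mathrm{PoA}(p)\cdot SW(v).$$

*Proof.* Choose $\epsilon>0$ with $\epsilon\le\min\{p_i(v)v_i,\,v_i'\}$ for all $i\in Y$. Give each group two candidates.

- The first candidate of any group $i$ gives $v_i$ to group $i$ and $0$ to all others.
- For $j\notin Y$, the second candidate is a copy of the first.
- For $i\in Y$, the second candidate gives $\epsilon$ to group $i$, gives $(v_i'-\epsilon)v_j/R$ to each $j\notin Y$, and gives $0$ to the rest of $Y$. Its social utility is $v_i'$.

A group in $Y$ gets positive utility from its own candidates and $0$ from all others. A group $j\notin Y$ gets $v_j$ from its own candidates and less than $v_j$ from all others. So the game is egoistic.

The profile of first candidates has vector $v$. In it, a group $i\in Y$ earns $p_i(v)v_i\ge\epsilon$, and it would earn at most $\epsilon$ by deviating. Deviations by other groups change nothing. Hence this profile is a PSNE. The profile of second candidates has vector $v'$, which proves the lemma. ∎

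We first note that neither of the two smooth functions in [2] improves the leading constant in the bound $m$. The *natural* function has $p_i\propto v_i$, and the *softmax* function has $p_i\propto e^{v_i/\beta}$.

**Proposition 1.** *The natural function has PoA at least $(\sqrt m-1)^2$. The softmax function has PoA at least $m$.*

*Proof.* For the natural function, start from the constant vector with entries $L=\beta/m$, and raise $k=\lceil\sqrt m\,\rceil-1$ coordinates to $(m-k)L$. These coordinates then have total probability $k/(k+1)$. By Lemma 1, the PoA is at least $(m-k)k/(k+1)\ge(\sqrt m-1)^2$.

For softmax we extend the two-party example of [1]. Fix $\delta\in(0,1/2)$, and choose $0<L\le\beta/m$ with $(1-\delta)e^{mL/\beta}\le1$. Each group's first candidate gives it $L$ and gives the others $0$. Its second candidate gives it $(1-\delta)L$ and gives every other group $(1-2\delta)L$.

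At the profile of first candidates each group earns $L/m$. A deviator wins with probability at most $e^{mL/\beta}/m$ and therefore does not gain. This PSNE has welfare $L$, while the profile of second candidates has welfare at least $(1-2\delta)mL$. Let $\delta\to0$. ∎

The next lemma shows that a function with small PoA cannot give too much probability to a set of strong nominees.

**Lemma 2.** *Let $p$ be admissible with $\mathrm{PoA}(p)\le\rho$. Let $\emptyset\neq Y\subset[m]$, let $q=m-|Y|\ge2$, and let $0<L\le\beta/q$. If $v_j=L$ for $j\notin Y$ and $v_i\le qL$ for $i\in Y$, then $p_Y(v)\le\rho/q$.*

*Proof.* Fix $\delta\in(0,1)$. Let $w$ equal $(1+\delta)L$ on $Y$ and $L$ elsewhere. Let $Y'=\{i\in Y:p_i(w)>0\}$, and obtain $w'$ from $w$ by raising the coordinates in $Y'$ to $qL$. Lemma 1, applied with the set $Y'$, gives
$$p_{Y'}(w')\,qL\le SW(w')\le\rho\,SW(w)\le\rho(1+\delta)L.$$
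If $Y'=Y$, then $p_{Y'}(w')\ge p_Y(v)$ by Fact 1. Otherwise some member of $Y$ has probability $0$ at $w$. By order preservation, so does every group outside $Y$. Then $p_{Y'}(w)=1$, and Fact 1 gives $p_{Y'}(w')=1$. In both cases $p_Y(v)\le(1+\delta)\rho/q$. Let $\delta\to0$. ∎

### 3.2. Descent Across Scales

**Theorem 1.** *For $m\ge34$, every admissible WP function $p$ satisfies $\mathrm{PoA}(p)>m/\kappa-4$. This holds already for games with two candidates per group.*

*Proof.* Suppose that $\mathrm{PoA}(p)\le\rho:=m/\kappa-4$. We use this assumption only for the two-candidate games of Lemma 1.

We have $0.657<\tau<0.658$ and $2.6<\kappa<2.611$, so $\rho>9$. Put
$$k=\lceil\tau\rho\rceil+2,\qquad h=\lceil k^2/\rho\rceil .$$
Then $k<\tau\rho+3<\rho$, and hence $h\le k$. Moreover,
$$k+h<(\tau\rho+3)+(\tau^2\rho+6\tau+9/\rho+1)<(\tau+\tau^2)\rho+9.$$
Since $m=\kappa\rho+4\kappa>\kappa\rho+10$ and $\kappa-2\tau>1$, it follows that
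$$m-k-h>\rho/\tau>k,\qquad m-2k>\rho>k. \tag{1}$$

For a set $X$ of $k$ groups and $0<L\le\beta/m$, let $v(X,L)$ equal $(k-1)L$ on $X$ and $L$ elsewhere. Define $\varphi(X,L)=p_X(v(X,L))$.

**Claim.** *If $L\le\beta/m^2$, then there is a set $X'$ of $k$ groups with $\varphi(X',kL)<\varphi(X,L)-1/(3k)$.*

The claim implies the theorem. Start with any $X$ and with $L=\beta/(m^2k^{3k})$, and apply the claim $3k$ times. The probability $\varphi$ then drops by more than $1$, which is impossible.

To prove the claim, write $v=v(X,L)$ and $\varphi=\varphi(X,L)$. Let
$$Z=\{i\notin X:p_i(v)>0\},\qquad z=|Z|,\qquad O=[m]\setminus(X\cup Z).$$

*Step 1: an upper bound on the probabilities at $v$.* Suppose that $z\le k$, and extend $X\cup Z$ to a set $Y$ of size $2k$. Lemma 2 and (1) give $1=p_Y(v)\le\rho/(m-2k)<1$, a contradiction. Hence $z>k\ge h$.

Let $g=(1-\varphi)/z$ be the average probability of a member of $Z$. Apply Lemma 2 to the union of $X$ and the $h$ most probable members of $Z$. With (1), this gives
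$$\varphi+hg\le\frac{\rho}{m-k-h}<\tau. \tag{2}$$

*Step 2: using $v$ as an equilibrium.* Let $X'$ be any set of $k$ members of $Z$, and write $\varphi'=\varphi(X',kL)$. We compare the four vectors in Table 2.

| | $X'$ | $Z\setminus X'$ | $X$ | $O$ |
|---|---|---|---|---|
| $v$ | $1$ | $1$ | $k-1$ | $1$ |
| $v(X',kL)$ | $k(k-1)$ | $k$ | $k$ | $k$ |
| $w$ | $k(k-1)$ | $k$ | $k-1$ | $1$ |
| $w'$ | $k(k-1)$ | $k(k-1)$ | $k-1$ | $1$ |

*Table 2: Coordinates of the four vectors, in units of $L$.*

The vector $v(X',kL)$ arises from $w$ by raising coordinates outside $X'$. By Fact 1, $p_{X'}(w)\ge\varphi'$. Thus the $z$ groups in $X\cup(Z\setminus X')$ have total probability at most $1-\varphi'$ at $w$. By order preservation, no member of $X$ is more probable at $w$ than any member of $Z\setminus X'$. Therefore $p_X(w)\le k(1-\varphi')/z$.

Fact 1 also gives $p_X(w')\le p_X(w)$ and $p_O(w')\le p_O(v)=0$. Hence
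$$p_Z(w')\ge1-\frac{k(1-\varphi')}{z}=1-kg-\frac kz(\varphi-\varphi').$$

The vectors $v$ and $w'$ agree outside $Z$, and their coordinates on $X$ sum to $k(k-1)L$. So Lemma 1 applies with the set $Z$, and
$$k(k-1)L\,p_Z(w')\le SW(w')\le\rho\,SW(v)\le\rho\big((k-1)\varphi+1\big)L.$$
Dividing by $(k-1)L$, we obtain
$$k-k^2g-\frac{k^2}{z}(\varphi-\varphi')\le\rho\varphi+\frac{\rho}{k-1}. \tag{3}$$

*Step 3: combining the bounds.* We have $k^2\le\rho h$ and $k\ge\tau\rho+2$. So (2) and (3) yield
$$\frac{k^2}{z}(\varphi-\varphi')\ \ge\ k-\rho(\varphi+hg)-\frac\rho{k-1}\ >\ k-\tau\rho-\frac1\tau\ \ge\ 2-\frac1\tau\ >\ \frac13 .$$
Since $z>k$, we conclude that $\varphi-\varphi'>1/(3k)$. This proves the claim and the theorem. ∎

## 4. A Matching WP Function

**Definition 4 (Shortlist function).** Let $K\in[m]$, $\eta\in(0,1)$ and $g=(1-\eta)/K$. Rank the nominees by decreasing social utility, breaking ties in favor of the smaller group index. The first $K$ nominees are *shortlisted*. The *$(K,\eta)$-shortlist function* gives probability $g$ to each of them, and an additional $\eta$ to the first.

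This function is admissible. Probabilities are nonincreasing along the ranking, and raising one nominee cannot improve the rank of another. It also has the following properties.

- **(P1)** $SW(v)=\eta v_{(1)}+g\sum_{\ell\le K}v_{(\ell)}$.
- **(P2)** A nominee with the strictly largest social utility wins with probability at least $\eta$.
- **(P3)** $p_D(v)\le\eta+g|D|$ for every set $D$ of groups.

We use the following notation in the next two lemmas. Fix a game and a CCE $\mu$ with expected welfare $W$. Let $y_i$ be the nominee of group $i$ in an optimal profile $\mathbf s^*$. Set $\theta=W/\eta$ if $\mu$ is a PSNE, and $\theta=2W/\eta$ otherwise. Finally, put
$$D=\{i:u(y_i)>\theta\},\qquad d=|D|,\qquad c_j=\min_{s}u_j(x_{j,s}),\qquad C=\sum_{j\notin D}c_j .$$
Note that $c_j\le v_j$ for the vector $v$ of every profile.

**Lemma 3.** *Suppose that the WP function satisfies (P1)–(P3). Then $v_{(1)}\le\theta$ with positive probability under $\mu$, and*
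$$SW(\mathbf s^*)\le\theta+(\eta+gd)\,C.$$

*Proof.* Let $\alpha=W/(\eta\theta)\in\{1,1/2\}$. By (P1), $\mathbb E_\mu v_{(1)}\le W/\eta$. Hence $\Pr[v_{(1)}\le\theta]\ge\alpha$. This is immediate for a PSNE, and follows from Markov's inequality otherwise.

If a group $i\in D$ always nominates $y_i$, it has the strictly best nominee on this event. By (P2) and the CCE condition, $\mathbb E_\mu r_i\ge\alpha\eta\,u_i(y_i)$. Summing over $D$ gives
$$\sum_{i\in D}u_i(y_i)\le W/(\alpha\eta)=\theta.$$
By egoism, every $i\in D$ therefore satisfies
$$u(y_i)=\sum_ju_j(y_i)\le\sum_{j\in D}u_j(y_j)+\sum_{j\notin D}c_j\le\theta+C.$$
Every $i\notin D$ satisfies $u(y_i)\le\theta$. The bound now follows from (P3). ∎

**Lemma 4.** *Suppose that the WP function is the $(K,\eta)$-shortlist function and that $\mu$ is a CE. Then $d\le K$, and with $n=K-d$,*
$$C\le\max\Big\{m-d,\ \frac{n}{\eta+gn}\Big\}\,W.$$

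*Proof.* Give each candidate $x$ of group $i$ the *key* $(u(x),-i)$, and compare keys lexicographically. The *cutoff* of a profile is the $K$-th largest key among its nominees. Let $\mathbf s^\circ$ have the smallest cutoff in the support of $\mu$, and let $\lambda$ be the first component of that cutoff. Then $v_{(K)}\ge\lambda$ throughout the support, and $\lambda\le\theta$ by Lemma 3.

We first show that every group in $D$ is shortlisted at $\mathbf s^\circ$. Suppose that the nominee $x$ of some $i\in D$ is not. Its key is then below the cutoff of every profile in the support. So group $i$ wins with probability $0$ whenever it nominates $x$ under $\mu$.

Let group $i$ replace $x$ by $y_i$ in all these profiles. This raises its coordinate, because $u(x)\le\lambda\le\theta<u(y_i)$. Fix one such profile $\mathbf s$, and let $p_j$ and $p_j'$ be the probabilities before and after the replacement. Since $p_i=0$, we have $p_i'=\sum_{j\ne i}(p_j-p_j')$. The payoff of group $i$ thus changes by
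$$\sum_{j\ne i}(p_j-p_j')\big(u_i(y_i)-u_i(x_{j,s_j})\big).$$
By cross-monotonicity and egoism, this change is nonnegative, and it is positive if $p_i'>0$. At $\mathbf s^\circ$, at most $K-1$ nominees have social utility above $\lambda$, so $y_i$ is shortlisted and $p_i'>0$. This contradicts the CE condition.

Hence $d\le K$. The groups outside $D$ consist of the $m-K$ groups not shortlisted at $\mathbf s^\circ$, each of which has $c_j\le\lambda$, and $n$ further groups. If $n=0$, then $C\le(m-d)\lambda\le(m-d)W$.

If $n\ge1$, take the vector $v$ of any profile in the support, and put $E=\sum_{\ell\le n}(v_{(\ell)}-\lambda)\ge0$. Then
$$C\le(m-K)\lambda+\sum_{\ell\le n}v_{(\ell)}=(m-d)\lambda+E.$$
On the other hand, (P1) gives
$$SW(v)=\lambda+\eta(v_{(1)}-\lambda)+g\sum_{\ell\le K}(v_{(\ell)}-\lambda)\ge\lambda+\Big(\frac\eta n+g\Big)E .$$
Thus $C\le\max\{m-d,\ n/(\eta+gn)\}\,SW(v)$. Taking expectations finishes the proof. ∎

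**Theorem 2.** *For $m\ge2$, let*
$$g=\frac{\tau^2\kappa}{m},\qquad K=\Big\lfloor\frac{1-\tau^4}{g}\Big\rfloor,\qquad\eta=1-gK .$$
*The $(K,\eta)$-shortlist function $p$ satisfies $\mathrm{PoA}(p)\le m/\kappa+7$ and $\mathrm{PoA}^{\rm ce}(p)\le m/\kappa+12$.*

*Proof.* Since $(1-\tau^4)/(\tau^2\kappa)=0.721\ldots$, we have $1\le K<m$. Also $\tau^4\le\eta<\tau^4+g$. Put $\rho=m/\kappa$, so that $g\rho=\tau^2$. The equation $2\tau^3+\tau^2=1$ gives
$$\tau^4+gm=\tau(2\tau^3+\tau^2+1)=2\tau,\qquad 1-\tau^2=2\tau^3.$$

We bound the product of $\eta+gd$ with each term in the maximum of Lemma 4. For the first term, the AM–GM inequality gives
$$(\eta+gd)(m-d)\le(\tau^4+gd)(m-d)+gm\le\frac{(\tau^4+gm)^2}{4g}+gm=\rho+gm.$$
For the second term, note that $\eta+gd=1-gn$, and that
$$\rho(\eta+gn)-n(1-gn)\ \ge\ \rho\tau^4-2\tau^3n+gn^2=g(n-\tau\rho)^2\ge0.$$
So $(\eta+gd)\,n/(\eta+gn)\le\rho$.

Lemmas 3 and 4 now give $SW(\mathbf s^*)\le\theta+(\rho+gm)W$. Here $gm=2\tau-\tau^4<1.13$ and $1/\eta\le\tau^{-4}<5.37$. Substituting $\theta=W/\eta$ and $\theta=2W/\eta$ gives the two bounds. ∎

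## 5. Anonymity and Coarse Correlated Equilibria

The function of Theorem 2 excludes some nominees and breaks ties by index. Its analysis also uses deviations that depend on the recommended candidate. We now show that none of these features can be dropped.

### 5.1. The Lower Bound

For coarse correlated equilibria, the positivity assumption of Lemma 1 can be weakened.

**Lemma 5.** *Let $p$ be admissible, let $Y\subsetneq[m]$, and let $v,v'\in(0,\beta]^m$ agree outside $Y$. Suppose that $v_i=L$ on $Y$ and $v_j>L$ outside $Y$. Put $R=\sum_{j\notin Y}v_j$. If $p_Y(v)>0$ and $v_i'\le R$ for all $i\in Y$, then*
$$SW(v')\le\mathrm{PoA}^{\rm cce}(p)\cdot SW(v).$$

*Proof.* Let $\gamma=p_Y(v)$, and take $\delta>0$ with $(1+\delta)L\le\min_{j\notin Y}v_j$. Let $Q$ be the set of vectors that agree with $v$ outside $Y$ and have all their coordinates on $Y$ in $[L,(1+\delta)L]$. By Fact 1, every $w\in Q$ satisfies $p_Y(w)\ge\gamma$ and
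$$SW(w)\le(1+\delta)L+\sum_{j\notin Y}p_j(w)(v_j-L)\le SW(v)+\delta L.$$
Since $\delta$ can be arbitrarily small, it suffices to construct a game that has a profile with vector $v'$ and a CCE all of whose vectors lie in $Q$.

If some $w\in Q$ has $p_i(w)>0$ for all $i\in Y$, the game of Lemma 1 does this. So assume that every $w\in Q$ gives probability $0$ to some member of $Y$. By order preservation, a group whose coordinate is the strictly smallest within $Y$ then has probability $0$.

Choose an integer $M\ge2|Y|^2/\gamma$ and numbers
$$L\le a_1<a_1'<a_2<a_2'<\dots<a_M<a_M'\le(1+\delta)L.$$
Let $\epsilon=\min\{L,\min_{i\in Y}v_i'\}$. Groups outside $Y$ have the same candidates as in Lemma 1. Each $i\in Y$ has the following candidates.

- For every $\ell\in[M]$, there are two *level-$\ell$* candidates with social utilities $a_\ell$ and $a_\ell'$. Both give $\epsilon2^{-\ell}$ to group $i$.
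- One more candidate has social utility $v_i'$ and gives $\epsilon2^{-M}$ to group $i$.

The remaining utility of each of these candidates is divided among the groups $j\notin Y$ in proportion to $v_j$. All their social utilities are at most $R$, so the game is egoistic as in Lemma 1.

Put $S=2^{M+1}-2$. Draw a level $\ell$ with probability $2^\ell/S$, and independently draw a uniformly random leader from $Y$. The leader nominates its candidate with social utility $a_\ell'$. The other members of $Y$ nominate their candidates with social utility $a_\ell$. By order preservation, the leader wins with probability at least $\gamma/|Y|$. So each $i\in Y$ has expected payoff at least
$$\sum_{\ell=1}^M\frac{2^\ell}{S}\cdot\frac1{|Y|}\cdot\frac\gamma{|Y|}\cdot\epsilon2^{-\ell}\ \ge\ \frac{2\epsilon}S .$$

A fixed level-$\ell$ candidate can win only if the level drawn is at most $\ell$, which has probability less than $2^{\ell+1}/S$. Always nominating it therefore earns less than $2\epsilon/S$. Always nominating the last candidate earns at most $\epsilon2^{-M}<2\epsilon/S$. Deviations by groups outside $Y$ change nothing. Hence the distribution is a CCE. ∎

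**Theorem 3.** *Let $p$ be a WP function for $m\ge2$ groups.*

*(a) If $p$ is anonymous, or if all its probabilities are always positive, then $\mathrm{PoA}(p)\ge\lfloor m/2\rfloor$.*

*(b) If $p$ is admissible, then $\mathrm{PoA}^{\rm cce}(p)\ge\lfloor m/2\rfloor$.*

*Proof.* Let $k=\lfloor m/2\rfloor$. We may assume $k\ge2$. Let $\rho$ be the relevant price of anarchy, and suppose that $\rho<k$.

Fix an integer $N\ge1$. For $0\le t\le N$, put $L_t=k^{t-N}\beta/m$. Let $H_t=[k]$ for even $t$ and $H_t=[m]\setminus[k]$ for odd $t$. Let $v^t$ equal $kL_t$ on $H_t$ and $L_t$ elsewhere.

We first show that $p_{H_t}(v^t)<1$. In case (b), Lemma 2 gives $p_{H_t}(v^t)\le\rho/k<1$. In case (a), all groups have positive probability at the constant vector with entries $L_t$. Lemma 1 with the set $H_t$ then gives $SW(v^t)\le\rho L_t<kL_t$, and again $p_{H_t}(v^t)<1$.

For $t<N$, the complement $Y=H_{t+1}$ of $H_t$ therefore has positive total probability at $v^t$. In case (a), each member of $Y$ has positive probability, because all of them have the same coordinate. The vector $v^{t+1}$ arises from $v^t$ by raising the coordinates in $Y$ to $k^2L_t\le\sum_{j\in H_t}v_j^t$. Lemma 1 in case (a), and Lemma 5 in case (b), give
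$$SW(v^{t+1})\le\rho\,SW(v^t).$$
Consequently $L_N\le SW(v^N)\le\rho^NSW(v^0)\le\rho^NkL_0$. This says that $k^{N-1}\le\rho^N$, which fails for large $N$. ∎

### 5.2. Blending Hardmax with the Uniform Lottery

**Definition 5 (Blend function).** The *blend function* gives probability $2/(3m)$ to every nominee. It divides the remaining $1/3$ equally among the nominees of largest social utility.

This function is anonymous and admissible. It satisfies (P1)–(P3) with $K=m$, $\eta=1/3$ and $g=2/(3m)$.

**Theorem 4.** *For $m\ge2$, the blend function $p$ satisfies*
$$\mathrm{PoA}^{\rm cce}(p)\le\frac m2+6\qquad\text{and}\qquad\mathrm{PoA}(p)\le\frac m2+1-\frac1{2m}<m .$$

*Proof. Coarse correlated equilibria.* Use the notation of Lemma 3, and let $n=m-d$. By (P1), the vector $v$ of every profile satisfies
$$C\le\sum_{\ell\le n}v_{(\ell)}\le\frac{n}{\eta+gn}\,SW(v).$$
Taking expectations, we get
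$$(\eta+gd)\,C\le\frac{n(1-gn)}{\eta+gn}\,W=\frac{n(3m-2n)}{m+2n}\,W\le\frac m2\,W.$$
The last inequality is equivalent to $(m-2n)^2\ge0$. Since $\theta\le6W$, Lemma 3 gives the first bound.

*Pure equilibria.* Let $\mathbf s$ be a PSNE with nominees $x_i$ and vector $v$. Put $T=v_{(1)}$, and now let $D=\{i:u(y_i)>T\}$. Let $J$ be uniformly distributed on $\{j:v_j=T\}$.

A group $j\in D$ would be the sole leader after switching to $y_j$. Since it does not gain by doing so,
$$g\big(u_j(y_j)-u_j(x_j)\big)+\eta\big(u_j(y_j)-\mathbb E\,u_j(x_J)\big)\le0.$$
Put $\sigma=g/(g+\eta)=2/(m+2)$. By egoism, every $i\in D$ satisfies
$$u(y_i)\le\sum_{j\in D}u_j(y_j)+\sum_{j\notin D}u_j(x_j)\le\mathbb E\Big[\sum_{j\in D}\big(\sigma u_j(x_j)+(1-\sigma)u_j(x_J)\big)+\sum_{j\notin D}u_j(x_j)\Big].$$
Fix a value of $J$ for which the bracket is at least its mean. Each $u_j(x_J)$, including $u_J(x_J)$, has total coefficient at most $1$ in the bracket. So the terms involving $x_J$ sum to at most $T$. Define
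$$A=\frac1T\sum_{j\notin D,\ j\ne J}v_j,\qquad B=\frac1T\sum_{j\in D,\ j\ne J}v_j.$$
Then $u(y_i)\le T(1+A+\sigma B)$ for $i\in D$, while $u(y_i)\le T$ for $i\notin D$. Since $A\le m-|D|$, property (P3) shows that $D$ has probability at most $1-gA$ at $\mathbf s^*$. Therefore
$$SW(\mathbf s^*)\le T\big(1+(1-gA)A+\sigma B\big),\qquad SW(\mathbf s)=T\big(\eta+g(1+A+B)\big).$$
Substituting the values of $\eta$, $g$ and $\sigma$ gives
$$\frac{3m}{T}\Big[\Big(\frac m2+1\Big)SW(\mathbf s)-SW(\mathbf s^*)\Big]\ \ge\ \frac{(2A-m+1)^2+3}{2}+\frac{(m-1)^2+3}{m+2}\,B\ \ge\ \frac32 .$$
As $T\ge SW(\mathbf s)$, the second bound follows. ∎

## 6. Conclusions and Future Work

Among admissible WP functions, the bound $m$ of [2] can be improved by the factor $\kappa=2.6107\ldots$, and asymptotically by no more. The same factor is optimal for pure, mixed and correlated equilibria. It falls to $2$ under anonymity, and also for coarse correlated equilibria.

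We do not claim that our two functions always admit a PSNE. Their guarantees apply to every egoistic game through mixed equilibria, and the complexity of computing such equilibria is open. Theorem 1 concerns the worst equilibrium, so the optimal price of stability may be smaller. Finally, the proof of Theorem 1 relies on order preservation. We do not know whether a cross-monotone function without this property can beat the constant $1/\kappa$.
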